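# Universal Sets of Models in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for selecting a state representation assume that the learner is given a finite or countable set of models, one of which is Markov. There are uncountably many models. We ask whether one set, fixed in advance, can contain a Markov model whenever the environment has any. It can if the environment depends analytically on finitely many real parameters: for bounded parameters and a bounded number of states, finitely many models suffice. This fails for infinitely differentiable dependence. For POMDPs with $n$ hidden states, fixed alphabets and a fixed number $S$ of model states, the smallest such set has between $2^{\Omega(n^2)}$ and $2^{O(n^2\log n)}$ members. These can be finite machines with $S^{n-1}$ memory states, which is nearly optimal. Consequently, one algorithm has regret of order $\sqrt T$ with respect to every Markov model, listed or not.

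## 1 Introduction

**Motivation.** A model maps histories to finitely many states, and it is Markov if the induced process is a Markov decision process (MDP). The IBLB algorithm of Nguyen, Maillard, Ryabko and Ortner [NMRO13] competes with a countable set of models, provided that the set contains a Markov one. Its regret depends on the first episode $K_0$ in which such a model appears. The authors suggest drawing models from a random source or ordering them by description length, and they ask for tight, explicit bounds on $K_0$.

A prior question is why a countable set should contain a Markov model at all. An environment with real parameters is one of uncountably many, and each might need its own model. The usual candidates do not suffice. We give a partially observable MDP (POMDP) with eight hidden states that has a two-state Markov model, although no context tree and no deterministic automaton has a Markov state. We therefore ask whether *universal* sets of models exist, and how large they must be.

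**Contributions.** (1) Every analytic family of environments has a finite universal set for each number of states. For recurrent networks with tanh units and softmax outputs, for example, the computable models are universal even if the weights are not computable. (2) For POMDPs we determine the size of a smallest universal set up to a factor $\log n$ in the exponent, and the memory its members need up to a polynomial factor. This bounds $K_0$ from both sides. (3) We deduce regret $O(\sqrt T)$ against all Markov models, and show that for POMDPs no algorithm avoids a coefficient $2^{\Omega(n^2)}$.

**Related work.** The setting is due to [MMR11]. Regret of order $\sqrt T$ is obtained in [MNOR13, OMR14, OPL+19]. These papers take the set of models as given, and their guarantees depend on its containing a Markov or nearly Markov model. Markov models are finite information states in the sense of [SSSM22]. A POMDP with finitely many reachable beliefs has one, namely the belief itself [RLD22]. Here the reachable beliefs may be infinite in number, since a model need not predict observations.

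Several of our tools are classical. Minimal models come from bisimulation [GDG03]. Extracting a finite automaton from a linear representation goes back to Schützenberger [Sch61], and our construction is close to the linear hull of Bell and Smertnig [BS23]. Counting by Bézout's inequality follows Heintz [Hei83]. A similar contrast between analytic and smooth families occurs in parameter identification [Son02]. Our algorithm is a simple unbalanced index rule in the spirit of [Lat15]. What is new is the existence of universal sets and the bounds on them.

## 2 Preliminaries

**Agent-environment setup.** The sets of actions $\mathcal A$, observations $\mathcal O$ and rewards $\mathcal R\subset[0,1]$ are finite. Put $A:=|\mathcal A|$ and $\Sigma:=\mathcal A\times\mathcal R\times\mathcal O$. At step $t\geq1$ the agent chooses $a_t$ and receives $r_t$ and $o_{t+1}$. The initial observation is fixed, so histories are words in $\Sigma^*$.

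An *environment* assigns to each history $h$ the probability $P(h)$ of its rewards and observations given its actions. We call $h$ *possible* if $P(h)>0$.

**State representation functions (models).** A *model* with $S$ states is any function $\phi:\Sigma^*\to[S]:=\{1,\dots,S\}$. It is *Markov* if there is a transition kernel $p$ such that

$$\sum_{o:\ \phi(h\,aro)=s'}P(h\,aro)=p(r,s'\mid\phi(h),a)\,P(h)\qquad\text{for all }h,a,r,s'.\tag{1}$$

Thus the law of the reward and the next state, given the whole history, depends only on the current state and action. The values of $\phi$ on impossible histories are irrelevant.

A *machine* is a deterministic finite automaton reading $\Sigma$, together with a map from its *memory states* to $[S]$. Only the output of a machine is required to be Markov, not its memory.

**Families of environments.** An *analytic family* consists of environments $P_\theta$, where $\theta$ ranges over a subset of a cube $\Theta=[-c,c]^d$, $c\in\mathbb N$, and each function $\theta\mapsto P_\theta(h)$ is real analytic near $\Theta$. The family is *effective* if every $\theta\in\Theta$ gives an environment in which all histories are possible, and $P_\theta(h)$ is a computable real function of $(\theta,h)$. A recurrent network with tanh units, softmax outputs and bounded weights is an example.

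A *POMDP with $n$ hidden states* is an environment of the form

$$P(h)=v_h\mathbf 1,\qquad v_h:=uM_h,\qquad M_{\sigma_1\cdots\sigma_t}:=M_{\sigma_1}\cdots M_{\sigma_t},$$

where $u$ is a probability row vector and the $M_\sigma$ are $n\times n$ matrices with entries in $[0,1]$. These POMDPs form an analytic family with $d=n+n^2|\Sigma|$. Which histories are possible depends only on the *zero pattern* of the parameters.

### 2.1 Problem description

A set $\Phi$ of models is *$S$-universal* for a family if every environment in the family that has a Markov model with at most $S$ states has a Markov model in $\Phi$. Members of $\Phi$ may have any finite number of states. Let $N(n,S)$ be the least size of an $S$-universal set for POMDPs with $n$ hidden states.

If the MDP of a Markov model $\phi$ has finite diameter $D(\phi)$ and optimal average reward $\rho^\star(\phi)$, the regret with respect to $\phi$ is

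$$\Delta(\phi,T):=T\rho^\star(\phi)-\sum_{t=1}^Tr_t .$$

Finite diameter is assumed only in statements about regret.

## 3 Algorithms

### 3.1 Partition refinement

We first recall the construction of the minimal model. For a possible history $h$ and a set $B$ of histories, write

$$P(r,B\mid h,a):=\sum_{o:\ h\,aro\in B}P(h\,aro)/P(h).$$

Define equivalence relations on possible histories as follows. The relation $\sim_0$ has one class. Let $h\sim_{j+1}g$ if $P(r,B\mid h,a)=P(r,B\mid g,a)$ for all $a,r$ and all classes $B$ of $\sim_j$.

**Lemma 1.** *Suppose there is a Markov model with at most $S$ states. Then the classes of $\sim_{S-1}$ form a Markov model $\phi^\circ$, which on possible histories is a function of every Markov model $\phi$. If $D(\phi)<\infty$, the optimality equation of $\phi^\circ$ has a solution with gain $\rho^\star(\phi)$ and bias span at most $D(\phi)$.*

*Proof.* By induction, $\sim_{j+1}$ refines $\sim_j$, and $\phi(h)=\phi(g)$ implies $h\sim_jg$. There are thus never more than $S$ classes, so the sequence is constant from $j=S-1$ on. This gives (1) for $\phi^\circ$.

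If the MDP of $\phi$ is communicating, so is its quotient, whose optimality equation therefore has a solution [Put94]. This solution lifts to the MDP of $\phi$. Its gain is then $\rho^\star(\phi)$, and its span is at most $D(\phi)$ [BT09]. □

We call $\phi^\circ$ the *minimal model*.

### 3.2 The WBI algorithm

WBI (Weighted Block Index) takes a countable set $\Phi$ with code lengths satisfying $\sum_{\psi\in\Phi}2^{-\mathbf{CL}(\psi)}\le1$. A model $\psi$ with $S_\psi$ states has $A^{S_\psi}$ deterministic stationary policies. Each receives weight $2^{-\mathbf{CL}(\psi)}A^{-S_\psi}$. Enumerate all these policies as $\pi_i$, with weights $w_i$.

**Algorithm 1 (WBI).** In episode $k=1,2,\dots$, of length $\ell_k:=2^k$:

1. Set $b_i:=\lfloor w_i\sqrt{\ell_k}\rfloor$. The finitely many policies with $b_i\geq1$ are *active*. If there are none, act arbitrarily.
2. Let $N_i$ and $R_i$ be the number of steps and the total reward of $\pi_i$ in this episode.
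3. Choose an active policy with the largest index $(R_i+b_i)/N_i$, read as $+\infty$ if $N_i=0$.
4. Follow it for $b_i$ steps, or until the episode ends. If the episode has not ended, return to step 3.

## 4 Size and performance bounds

Our first main result is that universal sets exist.

**Theorem 1.** *Consider an analytic family.*

*(a) For every $S$ it has a finite $S$-universal set, consisting of models with at most $S$ states.*

*(b) If the family is effective, every member that has a Markov model has a computable one.*

The second main result is quantitative. Put

$$\kappa:=4S^{S|\Sigma|},\qquad L:=\min\{(2S^2)^n,\ (2n+1)^\kappa\}.$$

**Theorem 2.** *Consider POMDPs with $n$ hidden states.*

*(a) There is an $S$-universal set $\Phi_{n,S}$ of machines, each with at most $S$ outputs and $S^{n-1}$ memory states, such that*

$$|\Phi_{n,S}|\le\big(2+4S^3(L+S)\big)^{n+n^2|\Sigma|}.$$

*Hence $\log N(n,S)=O(n^3|\Sigma|\log 2S)$ in general, and $\log N(n,S)=O(n^2\log n)$ for fixed $S$ and $\Sigma$.*

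*(b) With eight observations and rewards $\{0,1\}$, we have $N(n,S)\geq2^{n^2/1600}$ for all $S\geq2$ and $n\geq40$.*

*(c) If $S$ divides $n$, some POMDP with two actions and $n$ observations has an $S$-state Markov model, while every machine computing any of its Markov models needs at least $S^n/(n+1)^S$ memory states.*

**Remark.** There are doubly exponentially many machines with $S^{n-1}$ memory states, so the size bound does not follow from the memory bound.

It is also essential to separate memory from output. Let the observation be $(z_t,c_t)$. The $z_t$ are independent fair bits. The $c_t$ are independent bits with a hidden mean $\gamma$, drawn once uniformly from $\{1/3,2/3\}$. Let $s_t:=z_t\oplus c_{t-1}$, and let $r_t$ be Bernoulli with mean $(1+s_t)/3$. This POMDP has hidden state $(\gamma,c_t,s_t)$, and $s_t$ is a Markov model.

Any Markov state determines $s_t$. If it is a suffix of the history, or is updated deterministically from the previous state and the new letter, it must also determine $c_t$. By (1) it then determines $\mathbb E[\gamma\mid h]$, which takes infinitely many values. So no model of either kind is Markov.

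We turn to regret.

**Theorem 3.** *Suppose that $\psi\in\Phi$ is Markov. Then for every Markov model $\phi$, in $\Phi$ or not, and every $T$, WBI satisfies*

$$\mathbb E\,\Delta(\phi,T)\le14\,(1+D(\phi))^2A^{S_\psi}\,2^{\mathbf{CL}(\psi)}\sqrt T.$$

By Theorem 1, one instance of WBI therefore has regret $O(\sqrt T)$ against all Markov models, throughout any given countable union of analytic families. For POMDPs, give each member of $\Phi_{n,S}$ the code length $\log_2\big(n(n+1)S(S+1)|\Phi_{n,S}|\big)$. For fixed $S$ and $\Sigma$, the expected regret against every $S$-state Markov model is then at most

$$2^{O(n^2\log n)}\,(1+D(\phi))^2\sqrt T.$$

The algorithm knows none of $n$, $S$ and $D(\phi)$. The exponent is nearly optimal among all algorithms.

**Theorem 4.** *There is $c>0$ such that the following holds for all large $n$ and all $T\geq2^{n^2}$. For every algorithm there is a POMDP with $n$ hidden states, three actions and eight observations, having a three-state Markov model $\phi$ with $D(\phi)\le2$, in which $\mathbb E\,\Delta(\phi,T)\geq2^{cn^2}\sqrt T$.*

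Analyticity cannot be weakened to smoothness.

**Proposition 1.** *There is a family $(P_\theta)_{\theta\in[0,1]}$, with each $P_\theta(h)$ infinitely differentiable in $\theta$, that has no countable 2-universal set. Every algorithm has linear regret in some member, against a two-state Markov model of diameter 2.*

*Proof.* Choose smooth $g_t:[0,1]\to[0,1]$ with $g_t(\sum_i2x_i3^{-i})=x_t$ for all binary sequences $x$. Actions are bits and observations are fair bits. The reward is Bernoulli with mean $g_t(\theta)$ if $a_t\neq o_t$, and $1-g_t(\theta)$ otherwise.

At $\theta=\sum_i2x_i3^{-i}$, the reward is 1 exactly when $a_t=o_t\oplus x_t$. So $o_t\oplus x_t$ is a Markov model with gain 1 and diameter 2. For uniformly random $x$, the rewards of any algorithm are independent fair bits. By Fubini's theorem, for some $x$ the regret is $T/2+o(T)$ almost surely. Theorem 3 now excludes a countable 2-universal set. □

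Finally, we apply Theorem 2 to the two special settings of [NMRO13], with $S\geq2$ fixed and the alphabets of part (b).

**Model generation.** Uniform sampling from $\Phi_{n,S}$ produces a Markov model with probability at least $2^{-O(n^2\log n)}$ whenever an $S$-state one exists. No source can guarantee more than $2^{-n^2/1600}$, because no two of the environments constructed for part (b) share a Markov model.

**Model ordering.** IBLB holds $k^2$ models in episode $k$. Listing $\Phi_{1,S},\Phi_{2,S},\dots$ in turn gives $\log K_0=O(n^2\log n)$, while every ordering has $\log K_0=\Omega(n^2)$ in some POMDP. All the environments in that lower bound induce the same two-state MDP. Thus $K_0$ cannot be bounded in terms of the induced MDP alone.

## 5 Proofs

**Overview.** Theorem 1 follows from a descending chain condition on the solution sets of (1). For POMDPs we make this argument quantitative twice. In the space of beliefs the equations are linear, which bounds the memory. In the space of parameters they are polynomial. We bound their degree by showing that short histories determine the minimal model, and then apply Bézout's inequality. The lower bounds on size and regret hide a binary matrix with $\Omega(n^2)$ entries in $n$ hidden states.

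### 5.1 Existence: proof of Theorem 1

**Part (a).** Regard the entries of $p$ as further variables in $[0,1]$, so that $(\theta,p)$ ranges over a compact box $X$. A *zero set* is the set of common zeros in $X$ of some functions analytic near $X$. By Frisch's theorem [Fri67], the ring of germs of real analytic functions along a compact box is Noetherian. Hence every nonempty collection of zero sets has a minimal member.

For $\phi:\Sigma^*\to[S]$, let $Z_\phi^m\subset X$ be the zero set defined by (1) for $|h|\le m$, and let $Z_\phi:=\bigcap_mZ^m_\phi$. The set $Z^m_\phi$ depends only on the values of $\phi$ on histories of length at most $m+1$. Call a zero set $Y$ *good* if $Y\cap\bigcup_\phi Z_\phi$ is covered by finitely many of the $Z_\phi$. We must show that $X$ is good.

Otherwise, let $Y$ be a minimal zero set that is not good. There are two cases.

- For every $m$, some $Z^m_\phi$ contains $Y$. Then König's lemma gives a single $\phi$ with $Y\subset Z_\phi$, so $Y$ is good.
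- For some $m$, each of the finitely many sets $Y\cap Z_\phi^m$ is a proper subset of $Y$. These sets are good by minimality, and they cover $Y\cap\bigcup_\phi Z_\phi$. Again $Y$ is good.

Both cases contradict the choice of $Y$.

**Part (b).** Let $\phi^\circ$ be the minimal model of some member, with $S$ states and kernel $p^\circ$. Call a kernel *mergeable* if there is a partition of $[S]$, not into singletons, such that $p(r,B\mid s,a)$ depends on $s$ only through its block, for all $a,r$ and all blocks $B$. This is a closed condition, and $p^\circ$ is not mergeable by Lemma 1. Choose a polytope $Q\ni p^\circ$ of non-mergeable kernels with rational vertices.

Let $\mathcal C$ be the set of models satisfying (1) at some point of $\Theta\times Q$. Each is the minimal model of its environment up to renaming, since otherwise its kernel would be mergeable. By Lemma 1, each is a function of one of the finitely many models from part (a). So $\mathcal C$ is finite, and some finite table of values singles out $\phi^\circ$ in $\mathcal C$.

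We finish with the standard argument that an isolated member of an effectively closed set is computable. Fix a history $g$ and a state $s\neq\phi^\circ(g)$. Consider the models that extend the table and send $g$ to $s$. None of them lies in $\mathcal C$. By compactness of $[S]^{\Sigma^*}\times\Theta\times Q$, there is $m$ such that for each of them the sum of squared residuals of (1) over $|h|\le m$ has a positive minimum on $\Theta\times Q$.

These are finitely many computable real numbers, so their positivity can be verified in finite time. The correct value $\phi^\circ(g)$ can never be refuted in this way. Searching over all $s$ and $m$ until one state remains computes $\phi^\circ(g)$. □

### 5.2 Memory of the minimal model

In this and the next subsection, all POMDPs have $n$ hidden states and a Markov model with at most $S$ states.

**Lemma 2.** *The minimal model is computed by a machine with at most $S^{n-1}$ memory states.*

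*Proof.* Call a set $H$ of possible histories *coherent* if, for each word $y$, the value $\phi^\circ(xy)$ is the same for all $x\in H$ with $xy$ possible. Let $\dim H$ be the dimension of the span of $\{v_x:x\in H\}$. We claim that a nonempty $H$ has at most $S^{\dim H-1}$ maximal coherent subsets.

This is clear if $H$ is coherent. Otherwise, take the least $j$ for which there are a word $y$ and $x',x''\in H$ such that $x'y$ and $x''y$ are possible and $x'y\not\sim_jx''y$. Then $j\geq1$. By minimality, for each letter $\sigma$, all possible histories $xy\sigma$ with $x\in H$ lie in one class $B_\sigma$ of $\sim_{j-1}$. Hence, for $x\in H$ with $xy$ possible and any class $B$ of $\sim_{j-1}$,

$$P(r,B\mid xy,a)=\frac{\sum_{o:\ B_{aro}=B}v_xM_yM_{aro}\mathbf 1}{v_xM_y\mathbf 1}.$$

Numerator and denominator are linear forms in $v_x$ that do not otherwise depend on $x$. Both vanish if $xy$ is impossible. So for each of the at most $S$ classes $C$ of $\sim_j$, the set

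$$H_C:=\{x\in H:\ xy\in C\text{ or }xy\text{ is impossible}\}$$

is cut out of $H$ by homogeneous linear equations in $v_x$. It omits $x'$ or $x''$, and therefore $\dim H_C<\dim H$. Some $H_C$ is nonempty, so $\dim H\geq2$. Every coherent subset of $H$ lies in some $H_C$, and the claim follows by induction.

As memory states take the maximal coherent sets of possible histories. Coherence is a pairwise condition, so every coherent set lies in a maximal one. Start in a set containing the empty history. On reading $\sigma$ in state $H$, move to a set containing all possible $x\sigma$ with $x\in H$, which form a coherent set. The memory state after a possible history $h$ then contains $h$. Output the common value of $\phi^\circ$ on that state. □

### 5.3 Counting minimal models: proof of Theorem 2(a)

**Lemma 3.** *Suppose two POMDPs have the same zero pattern. If their minimal models induce the same partition of the possible histories of length at most $L$, they induce the same partition of all possible histories.*

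*Proof.* It suffices to show that any pair of states taken by the two models on a possible history is also taken on one of length at most $L$.

For the first bound in $L$, run both machines of Lemma 2 together with the automaton tracking the support of $v_h$. The product has at most $2^nS^{2n-2}$ states, and a shortest path repeats none of them.

For the second bound we construct polynomials that recognize states. Consider one POMDP, with minimal model $\phi^\circ$ and kernel $p$. For a state $s$ and a map $\lambda$ from letters to states, put

$$F_{s,\lambda}(v):=\sum_{a,r,s'}\Big(\sum_{o:\ \lambda(aro)=s'}vM_{aro}\mathbf 1-p(r,s'\mid s,a)\,v\mathbf 1\Big)^2.$$

Define nonnegative polynomials, all vanishing at $v=0$, by

$$q_s^0:=0,\qquad q_s^{j+1}(v):=\prod_\lambda\Big(F_{s,\lambda}(v)+\sum_\sigma q^j_{\lambda(\sigma)}(vM_\sigma)\Big).$$

Two facts follow by induction on $j$.

- We have $q^j_{\phi^\circ(h)}(v_h)=0$. Indeed, the factor with $\lambda(\sigma)=\phi^\circ(h\sigma)$ vanishes.
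- If $h$ is possible and $q_s^j(v_h)=0$, then $h$ lies in the $\sim_j$-class that contains state $s$. For the induction step, take $\lambda$ from a vanishing factor of $q_s^{j+1}(v_h)$. Each possible $h\sigma$ lies in the $\sim_j$-class of $\lambda(\sigma)$. Summing the equations in $F_{s,\lambda}(v_h)=0$ over the states $s'$ in a $\sim_j$-class $B$ gives $P(r,B\mid h,a)=p(r,B\mid s,a)$.

Consequently

$$f_s(v):=(v\mathbf 1)\prod_{s'\neq s}q_{s'}^{S-1}(v)$$

is nonzero at $v_h$ exactly when $h$ is possible and $\phi^\circ(h)=s$. Since $\deg q_s^j\le2S^{j|\Sigma|}$, we have $\deg f_s\le\kappa/2$.

Mark the second POMDP by primes. Let $I_t$ be the space of polynomials in $(v,v')$ of degree at most $\kappa$ that vanish at $(v_h,v'_h)$ for all $|h|\le t$. Then

$$I_{t+1}=\{f\in I_0:\ f(vM_\sigma,v'M'_\sigma)\in I_t\text{ for all }\sigma\}.$$

This decreasing sequence is constant once two consecutive terms agree, and $\dim I_0\le(2n+1)^\kappa$. So if $f_s(v_h)f'_{s'}(v'_h)\neq0$ for some $h$, this also holds for some $h$ with $|h|\le(2n+1)^\kappa$. □

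We use Bézout's inequality in the following form [Hei83]. Let $V\subset\mathbb C^d$ be an irreducible variety, and let $E$ be a polynomial of degree at most $e$ that does not vanish identically on $V$. Then the irreducible components of $V\cap\{E=0\}$ have dimension $\dim V-1$, and their degrees sum to at most $e\deg V$.

Fix one of the at most $2^d$ zero patterns, where $d=n+n^2|\Sigma|$. Let $\Omega\subset\mathbb R^d$ consist of the POMDPs with this pattern that have a Markov model with at most $S$ states. For $0\le j<S$, let $W_j$ be the set of possible histories of length at most $L+S-1-j$. The *profile* of $\theta\in\Omega$ is the sequence of its relations $\sim_j$, each restricted to $W_j$. By Lemma 3, the profile determines the minimal model.

**Lemma 4.** *Let $e:=2(L+S)$. For every irreducible variety $V\subset\mathbb C^d$, the points of $\Omega\cap V$ have at most $\deg V\cdot(1+S^3e)^{\dim V}$ profiles.*

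*Proof.* We use induction on $\dim V$. The cases $\dim V=0$ and $\Omega\cap V=\emptyset$ are trivial.

Define relations $\approx_j$ on $W_j$. The relation $\approx_0$ has one class. For $h,g\in W_{j+1}$, let $h\approx_{j+1}g$ if all the polynomials

$$P_\theta(g)\sum_{o:\ h\,aro\in B}P_\theta(h\,aro)-P_\theta(h)\sum_{o:\ g\,aro\in B}P_\theta(g\,aro)\tag{2}$$

vanish on $\Omega\cap V$, where $a,r$ are arbitrary and $B$ ranges over the classes of $\approx_j$. This is an equivalence relation, because possible histories have positive probability throughout $\Omega$. The polynomials (2) have degree at most $e$ in $\theta$.

At each level $j\geq1$, choose representatives of $S+1$ different classes of $\approx_j$, or of all classes if there are fewer. For each pair of representatives, choose a polynomial (2) that does not vanish identically on $\Omega\cap V$. This selects at most $(S-1)\binom{S+1}2\le S^3$ polynomials.

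Suppose that $\theta\in\Omega\cap V$ is a zero of none of them. We show by induction on $j$ that its relation $\sim_j$ equals $\approx_j$ on $W_j$. Given this for $j$, the relation $\sim_{j+1}$ is at least as coarse as $\approx_{j+1}$, and it separates the chosen representatives. It has at most $S$ classes, so every class of $\approx_{j+1}$ was represented. The two relations are therefore equal.

All such points thus share one profile. Every other point lies on one of at most $S^3$ hypersurfaces not containing $V$. By Bézout's inequality and the induction hypothesis, the number of profiles is at most

$$1+S^3e\deg V\,(1+S^3e)^{\dim V-1}\le\deg V\,(1+S^3e)^{\dim V}.\qquad\square$$

Apply Lemma 4 with $V=\mathbb C^d$. For each zero pattern and each profile, take one machine from Lemma 2. It is a Markov model of every POMDP with that pattern and profile. There are at most $2^d(1+S^3e)^d$ such machines, which proves Theorem 2(a). □

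### 5.4 Lower bounds: proof of Theorem 2(b) and (c)

**Hiding a matrix.** Let $m=2^\ell\geq2$ and $G\in\{0,1\}^{m\times m}$. Let $x_2,x_3,\dots$ be fair bits, cut into blocks of length $2\ell$. Each block spells a uniformly random cell $(i,j)$ of $G$. Put $\beta_t:=G_{ij}$ if $t$ is the last time of that block, and $\beta_t:=0$ otherwise.

A hidden chain with fewer than $5m$ states generates $(x_t,\beta_t)$. In the first half of a block it stores the prefix of $i$ emitted so far, which takes $m-1$ states. On completing $i$ it draws $j$. From then on it stores only $G_{ij}$ and the part of $j$ not yet emitted, which takes $2(2m-2)$ states.

**Part (b).** The observation is $(x_t,z_t,c_t)$, with $z_t$, $c_t$ and $\gamma$ as in the Remark of Section 4. Put $s_1:=0$ and $s_t:=z_t\oplus c_t\beta_t$. Whatever the action, let $r_t$ be Bernoulli with mean $(1+s_t)/3$. This POMDP has at most $20m$ hidden states, and all histories are possible. Since $s_{t+1}$ is a fresh fair bit, $s_t$ is a Markov model.

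Suppose that one model $\psi$ is Markov for two matrices $G\neq G'$. Its state determines the mean reward in both environments, and hence both $s_t$ and $s'_t$. By (1), under a fixed action, the probability that $s_{t+2\ell}\neq s'_{t+2\ell}$ is then a function of $\psi(h)$, where $h$ is the history at time $t$. When $t$ ends a block, this probability equals

$$\mathbb E[\gamma\mid h]\cdot\frac{|\{(i,j):G_{ij}\neq G'_{ij}\}|}{m^2}.$$

It takes infinitely many values, a contradiction. So a universal set needs $2^{m^2}$ members. Taking for $m$ the largest power of two with $20m\le n$ gives $m>n/40$. □

**Part (c).** Let $u$ be proportional to a vector containing each of $1,\dots,S$ exactly $n/S$ times. There are two actions.

- *Shuffle* shows a uniformly random $o\in[n]$, exchanges the hidden states $1$ and $o$, and pays 0.
- *Open* pays 1 exactly when the hidden state is 1, shows a fixed observation, and redraws the hidden state from $u$.

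The reachable beliefs are exactly the rearrangements of $u$. Their first coordinate is an $S$-state Markov model: it determines the reward law, becomes uniform after *shuffle*, and becomes $u_1$ after *open*. Every Markov model must determine this coordinate.

Two different rearrangements differ at some position $o$, and a shuffle showing $o$ moves this difference to the first coordinate. They therefore need different memory states. The number of rearrangements is $n!/((n/S)!)^S\geq S^n/(n+1)^S$. □

### 5.5 Regret analysis: proof of Theorem 3

Write $D:=D(\phi)$, $H:=1+D$ and $\rho^\star:=\rho^\star(\phi)$. Let $\lambda$ be the bias from Lemma 1, and let $\pi$ be a greedy policy for it. Since $\phi^\circ$ is a function of $\psi$, this policy is on the list, with weight $w=2^{-\mathbf{CL}(\psi)}A^{-S_\psi}$. Fix an episode of length $\ell$, and let $b=\lfloor w\sqrt\ell\rfloor$. If $b=0$, the regret in the episode is at most $\ell\le\sqrt\ell/w$. Assume now that $b\geq1$, so that $b\geq w\sqrt\ell/2$.

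**The index of $\pi$.** Let $s_t$ be the state of $\phi^\circ$. At the steps where $\pi$ is followed,

$$\xi_t:=\rho^\star+\lambda(s_t)-r_t-\lambda(s_{t+1})$$

has conditional mean zero and lies in an interval of length $H$. Fix $\Lambda>0$. By Hoeffding's lemma with parameter $\Lambda/b$ and Ville's inequality, the following holds with probability at least $1-e^{-\Lambda}$. For all $N$, the first $N$ of these terms in the episode sum to at most $b+\Lambda H^2N/(8b)$.

The bias terms telescope within each block and contribute at most $D\le H^2/4$ per block. So at every selection, the index of $\pi$ is at least $\rho^\star-\varepsilon$, where $\varepsilon:=H^2(\Lambda+2)/(8b)$.

**Summing up.** When any policy $\pi_i$ is selected, its index is at least that of $\pi$. Thus $N_i(\rho^\star-\varepsilon)-R_i\le b_i$ at its last selection, and its last block adds at most $b_i$. Since $\sum_ib_i\le\sqrt\ell$, the regret on every initial part of the episode is at most

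$$\varepsilon\ell+2\sqrt\ell\le\frac{H^2(\Lambda+10)}{4w}\sqrt\ell.$$

The algorithm does not depend on $\Lambda$, so integrating the tail bounds the expectation by $11H^2\sqrt\ell/(4w)$. The episodes begun by time $T$ satisfy $2^k\le2T$, so that $\sum_k\sqrt{\ell_k}\le5\sqrt T$. The total is at most $14H^2\sqrt T/w$. □

### 5.6 Proof of Theorem 4

**The environments.** We use a combination lock whose keys are masked by the hidden matrix. Let $m=2^\ell\geq8$, $\epsilon:=2^{-m^2}$, $T\geq\epsilon^{-3}$, and

$$\zeta:=2m^5\epsilon\le\tfrac14,\qquad\eta:=(32\zeta T)^{-1/2}\le\epsilon/2.$$

The actions are $0$, $1$ and *help*. The observation is $(x_t,z_t,c_t)$, with $x_t,\beta_t$ as in Section 5.4, fair bits $z_t$, and independent Bernoulli($\epsilon$) bits $c_t$. Set $c_1=1$ and $z_1=\beta_1=0$.

Let $\tau_t$ be the last time up to $t$ with $c=1$. Step $t$ is *helped* if *help* was chosen during $[\tau_t,t-1]$. The *key* is $z_t$ at helped steps and $z_t\oplus\beta_t$ at the others. The agent is *alive* at time 1. It is alive at time $t+1$ exactly when $c_{t+1}=1$, or $a_t$ is *help*, or it was alive at time $t$ and played the key.

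The action *help* pays 0. Playing the key while alive pays a Bernoulli($\frac12+\eta$) reward. All other rewards are Bernoulli($\frac12$).

This POMDP has at most $30m$ hidden states. Each key is a fresh fair bit, so the states "dead", "alive with key 0" and "alive with key 1" form a Markov model. Its gain is $\frac12+\eta$. Repeating *help* reaches either living state in expected time 2, and repeating wrong keys reaches "dead" in expected time $1/(1-\epsilon)$. The diameter is therefore at most 2.

**Help does not pay.** Let $Y_G$ be the number of unhelped steps up to $T$ at which the agent is alive under the rules for $G$. This is a function of the history. Each use of *help* loses $\frac12$ and produces at most $1/\epsilon$ helped steps in expectation. Their expected bonus is at most $\eta/\epsilon\le\frac12$. Hence

$$\mathbb E_G\,\Delta\geq\eta\,(T-\mathbb E_GY_G).\tag{3}$$

**Few matrices are alive.** Let $\mathbb P_0$ be the environment without the bonus $\eta$ at unhelped steps. It does not depend on $G$, because at helped steps neither the key nor being alive depends on $G$.

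Put $W:=2\ell m^4$ and let $t>W+1$. With probability at least $1-W\epsilon-m^2e^{-m^2}$, we have $\tau_t\le t-W$, and the $m^4$ blocks ending in $[t-W,t-1]$ spell every cell. If in addition step $t$ is unhelped, the agent is alive under at most one matrix. Since $W+1+m^2\le m^5$, averaging over $G$ gives

$$\operatorname{avg}_G\mathbb E_0Y_G\le W+1+(1+W+m^2)\,\epsilon T\le\zeta T.$$

**Change of measure.** The environments $\mathbb P_0$ and $\mathbb P_G$ differ only in the rewards at steps counted by $Y_G$. By the chain rule, $\mathrm{KL}(\mathbb P_0\Vert\mathbb P_G)\le4\eta^2\,\mathbb E_0Y_G$. Pinsker's and Jensen's inequalities yield

$$\operatorname{avg}_G\mathbb E_GY_G\le\zeta T+T\eta\sqrt{2\zeta T}\le T/2.$$

By (3), some $G$ has expected regret at least

$$\frac{\eta T}2=\frac{2^{m^2/2}}{16\,m^{5/2}}\sqrt T.$$

Take for $m$ the largest power of two with $30m\le n$. Then $m>n/60$, and $T\geq2^{n^2}$ implies $T\geq\epsilon^{-3}$. □

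## 6 Outlook

A factor $\log n$ remains between our bounds on $\log N(n,S)$. It comes from the length of the histories in Lemma 3, and we do not know whether it is needed. The constant in the $O(n^2\log n)$ bound grows exponentially with $S$ and $|\Sigma|$, so the joint dependence on all parameters is also open. Finally, our arguments use finite alphabets and the exact equations (1). Approximately Markov models are defined by inequalities, for which there is no descending chain condition, and universal sets for them would need a different argument.

## References

[BS23] J. P. Bell and D. Smertnig. Computing the linear hull: Deciding Deterministic? and Unambiguous? for weighted automata over fields. In *LICS*, 2023.

[BT09] P. L. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In *UAI*, 2009.

[Fri67] J. Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. *Inventiones Mathematicae*, 4:118–138, 1967.

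[GDG03] R. Givan, T. Dean, and M. Greig. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 147:163–223, 2003.

[Hei83] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24:239–277, 1983.

[Lat15] T. Lattimore. The Pareto regret frontier for bandits. In *NIPS*, 2015.

[MMR11] O.-A. Maillard, R. Munos, and D. Ryabko. Selecting the state-representation in reinforcement learning. In *NIPS*, 2011.

[MNOR13] O.-A. Maillard, P. Nguyen, R. Ortner, and D. Ryabko. Optimal regret bounds for selecting the state representation in reinforcement learning. In *ICML*, 2013.

[NMRO13] P. Nguyen, O.-A. Maillard, D. Ryabko, and R. Ortner. Competing with an infinite set of models in reinforcement learning. In *AISTATS*, 2013.

[OMR14] R. Ortner, O.-A. Maillard, and D. Ryabko. Selecting near-optimal approximate state representations in reinforcement learning. In *ALT*, 2014.

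[OPL+19] R. Ortner, M. Pirotta, A. Lazaric, R. Fruit, and O.-A. Maillard. Regret bounds for learning state representations in reinforcement learning. In *NeurIPS*, 2019.

[Put94] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[RLD22] A. Ronca, G. Paludo Licks, and G. De Giacomo. Markov abstractions for PAC reinforcement learning in non-Markov decision processes. In *IJCAI*, 2022.

[Sch61] M. P. Schützenberger. On the definition of a family of automata. *Information and Control*, 4:245–270, 1961.

[Son02] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583, 2002.

[SSSM22] J. Subramanian, A. Sinha, R. Seraj, and A. Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. *Journal of Machine Learning Research*, 23, 2022.
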